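# MIN-MAX ESTIMATION WITH BOUNDED DATA UNCERTAINTIES AND A LIMITED NUMBER OF EXPERIMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown matrix lies within spectral distance $\eta$ of a given $m\times n$ matrix $A$. It may be applied, without noise, to $k$ adaptively chosen vectors before an approximate solution of $Ax\approx b$ is fixed. We ask how small a residual a deterministic procedure can guarantee. For $k=0$ this is the min-max problem of Chandrasekaran, Golub, Gu, and Sayed. We show that their secular function also governs $k>0$, with the experiments extending the range of the regularization parameter to negative values. Experiments help if, and only if, $A$ has full row rank and $\eta$ is below an explicit threshold. We give a procedure and a lower bound, which coincide when the smallest eigenvalue $\sigma^2$ of $AA^T$ has multiplicity at least $k+2$. For $\eta<\sigma$ and $k<m$, they give a product formula for the optimal residual, up to a factor that depends only on $\eta/\sigma$. The procedure is optimal to within one experiment when $\eta\le 2\sigma/3$, and to within a factor of two in the number of experiments for all data.

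**Key words.** Robust estimation, regularized least-squares, secular equation, experiment design, iterative refinement, matrix-vector complexity.

**AMS subject classifications.** 15A06, 65F10, 65Y20, 93C41, 93E24

## 1. Introduction

A model $A$ of a linear system often comes with a bound $\|M-A\|\le\eta$ on its distance from the true matrix $M$. Chandrasekaran, Golub, Gu, and Sayed [2], and independently El Ghaoui and Lebret [8], determined the vector $\hat x$ with the smallest worst-case residual $\|M\hat x-b\|$. Typically $\hat x=(A^TA+\alpha I)^{-1}A^Tb$, where $\alpha$ is the positive root of a secular equation. One case in [2, Thm. 3.6] stands apart. When $b$ is in the range of $A$ and $\eta$ is below a threshold $\tau_1$, there is no positive root, and the estimate is the unregularized vector $A^\dagger b$.

In that formulation the true system is never consulted. Yet a plant can often be run on a few trial inputs, and a matrix that is too expensive to factor can still be multiplied by a few vectors. It is natural to ask what such experiments are worth. How should $k$ of them be chosen, and what residual $V_k$ can then be guaranteed?

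The answer is tied to the exceptional case above. We show that experiments are of no value unless $A$ has full row rank and $\eta<\tau_1$. In that case the secular equation is, in effect, asking for a negative value of $\alpha$, and the experiments make negative values admissible.

More specifically, let $\sigma^2$ be the smallest eigenvalue of $AA^T$. If its multiplicity is at least $k+2$, then

$$V_k^2=\inf_{\alpha>\max(\alpha_k,\,-\sigma^2)}(\alpha+\eta^2)\,b^T(AA^T+\alpha I)^{-1}b,\qquad \alpha_k=\frac{\eta^2}{\sum_{i=0}^k(\sigma/\eta)^{2i}}-\eta^2 .$$

The derivative of the function being minimized is the secular function of [2]. For a general spectrum we obtain upper and lower bounds of the same form. If $q=\eta/\sigma<1$ and $k<m$, they give

$$\sqrt{1-q^2}\;\le\;\frac{V_k}{\eta\|A^\dagger b\|\prod_{i=1}^k(\eta/s_i)}\;\le\;\frac1{\sqrt{1-q^2}},$$

where $s_1^2\le s_2^2\le\cdots$ are the eigenvalues of $AA^T$ compressed to $b^\perp$.

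The closest earlier work concerns the number of matrix-vector products needed to solve a linear system. Traub and Woźniakowski [14] found nearly optimal methods for Krylov information on orthogonally invariant classes of matrices, among them a ball centered at $I$. Chou [4] and Nemirovsky [10] compared Krylov information with arbitrary adaptive products, in general at the cost of a factor of two. Recent lower bounds appear in [6, 7], and those of [6] cover randomized algorithms for classes defined by a condition number. A ball centered at a general $A$ is not orthogonally invariant, and our bounds hold for each individual triple $(A,b,\eta)$, including those for which the ball contains singular matrices.

Products of singular values, obtained through determinants, are familiar from the GMRES bounds of Moret [9] and Blechta [1]. Those are upper bounds for one method. Here a product is shown to be, within the stated factor, the best that any deterministic method can guarantee. Our procedure resembles flexible GMRES [13] in using a new regularized inverse at each step. Negative regularization also arises, for a different reason, in the best-case problem of [3].

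The results are collected in Sec. 3.4. Products with $M^T$ are treated in Sec. 4.

## 2. Problem Formulation

Let $A\in\mathbf R^{m\times n}$, $0\ne b\in\mathbf R^m$, and $\eta>0$ be given. No relation between $m$ and $n$ is assumed. All norms are Euclidean or spectral. We call $M$ *admissible* if $\|M-A\|\le\eta$.

An *experiment* selects $x_j\in\mathbf R^n$ and returns $y_j=Mx_j$. A *procedure* is a deterministic rule that chooses each $x_j$, and finally an estimate $\hat x$, from $(A,b,\eta)$ and the outputs seen so far.

**PROBLEM 1.** *Determine*

$$V_k=\inf_{\text{procedures with at most }k\text{ experiments}}\;\;\sup_{M\text{ admissible}}\|M\hat x-b\| . \tag{2.1}$$

[An unobserved perturbation of $b$ of norm at most $\eta_b$ adds $\eta_b$ to every worst-case residual, so we omit it.]

### 2.1. A Geometric Interpretation

After $j$ experiments, let $Y_j=[\,y_1\ \cdots\ y_j\,]$, and let $W_j$ be the orthogonal complement of its range. The estimate $\hat x=[\,x_1\ \cdots\ x_j\,]c+z$ has residual at most $\|Y_jc+Az-b\|+\eta\|z\|$. The observed outputs therefore act as additional columns that are known exactly, as in the restricted problem of [2, Sec. 4].

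Writing the first norm as a maximum over the unit ball and applying the minimax theorem, we get

$$\min_{c,z}\big(\|Y_jc+Az-b\|+\eta\|z\|\big)=\max\{b^Tw:\ w\in W_j,\ \|w\|\le1,\ \|A^Tw\|\le\eta\}. \tag{2.2}$$

Each experiment cuts the convex body on the right by a hyperplane. We choose the input, but the uncertainty has some control over the cut.

For example, take $A=\mathrm{diag}(2,1)$, $b=e_1$, and $\eta=1$. With no experiment, (2.2) equals $1/2$. The input $e_1$ produces an output in the unit disc centered at $2e_1$. If this output makes an angle $\theta$ with $e_1$, then (2.2) becomes $\sin\theta/\sqrt{1+3\sin^2\theta}$. The worst outputs lie on the two tangents from the origin to the disc, where the value is $1/\sqrt7$.

## 3. Reducing the Adaptive Problem to a Scalar Problem

We use two classical results.

*The S-lemma* [12]. Let $p_1,p_2$ be real quadratic polynomials, with $p_1>0$ somewhere. If $p_2\ge0$ wherever $p_1\ge0$, then $p_2-\nu p_1\ge0$ everywhere for some $\nu\ge0$.

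*Parrott's theorem* [5, 11]. If the first block row and the first block column of a real $2\times2$ block matrix are contractions, then the remaining block can be chosen to make the whole matrix a contraction.

### 3.1. The Secular Function

Put $H=\eta^{-2}AA^T-I$, write $H(w)=w^THw$, and define

$$\varphi(\gamma)=\inf_{b^Tw=1}\big(\|w\|^2+\gamma H(w)\big),\qquad \Phi(\Gamma)=\Big(\sup_{0\le\gamma\le\Gamma}\varphi(\gamma)\Big)^{-1/2},\quad 1\le\Gamma\le\infty . \tag{3.1}$$

The function $\varphi$ is concave and upper semicontinuous, with $\varphi(0)=\|b\|^{-2}$, and $\Phi$ is nonincreasing. By scaling and continuity,

$$\varphi(\gamma)>0\ \Longrightarrow\ I+\gamma H\succeq0. \tag{3.2}$$

Let $\sigma^2=\lambda_{\min}(AA^T)$ and substitute $\alpha=\eta^2(1/\gamma-1)$. When $I+\gamma H\succ0$,

$$\frac1{\varphi(\gamma)}=\mathcal F(\alpha):=(\alpha+\eta^2)\,b^T(AA^T+\alpha I)^{-1}b .$$

Consequently,

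$$\Phi(\Gamma)^2=\inf\{\mathcal F(\alpha):\ \alpha>-\sigma^2,\ \ \alpha>\eta^2/\Gamma-\eta^2\}. \tag{3.3}$$

The derivative

$$\mathcal F'(\alpha)=b^T(AA^T-\eta^2I)(AA^T+\alpha I)^{-2}b=\mathcal G(\alpha)$$

is the secular function of [2, (3.10)].

Next, let $s_1^2\le\cdots\le s_{m-1}^2$ be the eigenvalues of the compression of $AA^T$ to $b^\perp$. Put $g_i=s_i^2/\eta^2$, and $g_i=\infty$ for $i\ge m$. Define

$$\Gamma(a_1,\dots,a_k)=1+a_1+a_1a_2+\cdots+a_1a_2\cdots a_k .$$

This is $1$ for an empty list, and is taken to be $\infty$ if any argument is infinite. Finally, set

$$\Gamma_k=\Gamma(g_1,\dots,g_k),\qquad \overline V_k=\Phi(\Gamma_k). \tag{3.4}$$

Dividing $A$ and $M$ by $\eta$ only rescales the inputs. Hence:

*In all proofs, and throughout Secs. 3.2 and 3.3, we take $\eta=1$ and write $E=M-A$.*

The first lemma identifies the residual that would remain if $M$ were revealed completely.

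**LEMMA 3.1.** *We have $\Phi(\infty)=\max_M\min_x\|Mx-b\|$, the maximum being over admissible $M$. In particular, $V_k\ge\Phi(\infty)$.*

*Proof.* A unit vector $w$ satisfies $M^Tw=0$ for some admissible $M$ if, and only if, $H(w)\le0$. For sufficiency, take $E=-ww^TA$. The max-min value is therefore

$$D=\max\{|b^Tw|:\ \|w\|=1,\ H(w)\le0\},$$

with $D=0$ if there is no such $w$. Clearly $\varphi(\gamma)\le D^{-2}$ for $\gamma\ge0$.

If $H$ has a negative eigenvalue, then $D>0$. The S-lemma gives $\nu\ge0$ with $D^2\|w\|^2-(b^Tw)^2+\nu H(w)\ge0$ for all $w$, so $\varphi(\nu/D^2)\ge D^{-2}$.

If $H\succeq0$, then $1/\varphi(\gamma)=b^T(I+\gamma H)^{-1}b\to D^2$ as $\gamma\to\infty$. □

**LEMMA 3.2.** *Suppose $\Phi(\Gamma)>\Phi(\infty)$. Then $AA^T\succ0$, and there is $\bar\gamma>\Gamma$ with $\varphi(\bar\gamma)>\varphi(\Gamma)>0$. The infimum defining $\varphi(\Gamma)$ is attained at a vector $w_0$ with $H(w_0)>0$ and $AA^Tw_0\in\mathrm{span}(b,w_0)$.*

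*Proof.* By hypothesis, some $\bar\gamma>\Gamma$ has $\varphi(\bar\gamma)>\sup_{[0,\Gamma]}\varphi$. Concavity gives $\varphi(\Gamma)>0$. By (3.2), $I+\bar\gamma H\succeq0$, so both $AA^T=I+H$ and $I+\Gamma H$ are positive definite. The minimizer $w_0$ is then a multiple of $(I+\Gamma H)^{-1}b$. Finally, $\varphi(\Gamma)<\varphi(\bar\gamma)\le\varphi(\Gamma)+(\bar\gamma-\Gamma)H(w_0)$. □

### 3.2. Choosing the Experiments

Let $\varphi_j$ be defined as $\varphi$ in (3.1), with $w$ restricted to $W_j$. Given a tolerance $\varepsilon>0$, put $v=\varepsilon^{-2}$ and proceed as follows.

**PROCEDURE.** *For $j=0,1,2,\dots$:*

1. *Solve the minimization problem in (2.2). If its value is at most $\varepsilon$, return $\hat x=[\,x_1\ \cdots\ x_j\,]c+z$.*
2. *Otherwise, let $\gamma_j$ be the smallest $\gamma\ge0$ with $\varphi_j(\gamma)\ge v$, and let $w_j$ attain $\varphi_j(\gamma_j)$. Perform the experiment $x_{j+1}=A^Tw_j$.*

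Assume $\varepsilon>\overline V_k$, and fix a finite $\bar\gamma\le\Gamma_k$ with $\varphi(\bar\gamma)>v$. We check that step 2 is well defined.

Suppose the procedure does not stop at stage $j$. If $\varphi_j(\gamma)\ge v$ for some $\gamma\in[0,1]$, then every feasible $w$ in (2.2) would satisfy

$$v(b^Tw)^2\le(1-\gamma)\|w\|^2+\gamma\|A^Tw\|^2\le1,$$

and the procedure would have stopped. Hence $\varphi_j<v$ on $[0,1]$, whereas $\varphi_j(\bar\gamma)\ge\varphi(\bar\gamma)>v$. By concavity, $\gamma_j$ exists, lies in $(1,\bar\gamma)$, and satisfies $\varphi_j(\gamma_j)=v$.

By (3.2), $I+\gamma_jH\succ0$, so $w_j$ exists and is unique. The inequality $v<\varphi_j(\bar\gamma)\le v+(\bar\gamma-\gamma_j)H(w_j)$ shows that $H(w_j)>0$. Since the spaces $W_j$ decrease,

$$\bar\gamma>\gamma_0\ge\gamma_1\ge\cdots>1. \tag{3.5}$$

*Remark.* The optimality condition for $w_j$ shows that $x_{j+1}$ is a multiple of a solution of $(A^TA+\alpha I)x=A^T(b-Y_jc)$ for some $c$. Here $\alpha=1/\gamma_j-1$ is negative.

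A single step may decrease $\gamma_j$ only slightly. The next lemma limits how often this can happen.

**LEMMA 3.3.** *If the procedure does not stop at stages $0,\dots,r$, then $r\le m-1$ and*

$$\prod_{j=1}^r\frac{\gamma_{j-1}-1}{\gamma_j}\;\ge\;g_1\cdots g_r. \tag{3.6}$$

*Proof.* Let $\Pi_j$ be the orthogonal projector onto $\mathrm{span}(x_1,\dots,x_j)$, and put

$$P_j=A(I-\Pi_j)A^T,\qquad R_j=I-A\Pi_jA^T,\qquad F_j=vbb^T-A\Pi_jA^T .$$

Then $H=P_j-R_j$, and $F_j$ has at most one positive eigenvalue. For $w\in W_j$ we have $\Pi_jA^Tw=-\Pi_jE^Tw$, so $R_j$ is positive semidefinite on $W_j$.

Put also $C(\gamma)=I+\gamma H-vbb^T$ and

$$T_j(\gamma)=\frac{\gamma P_j-C(\gamma)}{\gamma-1}=R_j+\frac{F_j}{\gamma-1}. \tag{3.7}$$

The form $C(\gamma_j)$ is positive semidefinite on $W_j$ and vanishes at $w_j$. Hence $u^TC(\gamma_j)w_j=0$ for every $u\in W_j$.

For a symmetric matrix $S$, let $[S]_j$ denote the matrix $(w_p^TSw_{p'})_{j\le p,p'\le r}$. All the vectors occurring in it lie in $W_j$.

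The leading entry of $[P_j]_j$ is $H(w_j)+w_j^TR_jw_j>0$. Since $x_{j+1}=A^Tw_j$,

$$P_{j+1}=P_j-\frac{P_jw_jw_j^TP_j}{w_j^TP_jw_j},$$

so the Schur complement of this entry is $[P_{j+1}]_{j+1}$. The first row of $[C(\gamma_j)]_j$ is zero. Therefore the leading entry of $[T_j(\gamma_j)]_j$ is $\gamma_j/(\gamma_j-1)$ times that of $[P_j]_j$, and its Schur complement is $[T_{j+1}(\gamma_j)]_{j+1}$.

We now show, by backward induction on $j$, that $T:=[T_j(\gamma_j)]_j$ is positive definite. This is clear for $j=r$. Suppose it holds for some $j\ge1$, and write

$$S=[T_j(\gamma_{j-1})]_j=R+F,\qquad T=R+\vartheta F,$$

where

$$R=[R_j]_j\succeq0,\qquad F=\frac{[F_j]_j}{\gamma_{j-1}-1},\qquad \vartheta=\frac{\gamma_{j-1}-1}{\gamma_j-1}\ge1 .$$

Then $S=T/\vartheta+(1-1/\vartheta)R\succ0$. Since $S$ is the Schur complement of a positive entry in $[T_{j-1}(\gamma_{j-1})]_{j-1}$, the induction is complete. By (3.7), each $[P_j]_j$ is positive definite as well. In particular, $w_0,\dots,w_r$ are linearly independent, and $r\le m-1$.

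The eigenvalues $f_i$ of $S^{-1/2}FS^{-1/2}$ are at most $1$, and at most one of them is positive. Since $T=S+(\vartheta-1)F\succ0$,

$$\det T=\det S\,\prod_i\big(1+(\vartheta-1)f_i\big)\le\vartheta\det S. \tag{3.8}$$

Define

$$d_j=\frac{\gamma_j-1}{\gamma_j}\cdot\frac{\det[T_j(\gamma_j)]_j}{\det[P_j]_j}.$$

The Schur complement relations give $d_r=1$ and $d_{j-1}=\det S/\det[P_j]_j$. By (3.8), $d_{j-1}\ge d_j\gamma_j/(\gamma_{j-1}-1)$. Thus the left side of (3.6) is at least $1/d_0$.

It remains to bound $d_0$. On $L=\mathrm{span}(w_0,\dots,w_r)$, the largest eigenvalue of $T_0(\gamma_0)$ relative to $P_0=AA^T$ is $\gamma_0/(\gamma_0-1)$, by (3.7). So $d_0$ is the product of the other $r$ eigenvalues. On the hyperplane $L\cap b^\perp$, the form $T_0(\gamma_0)$ equals $I$. By interlacing, $1/d_0$ is at least the determinant of the compression of $AA^T$ to $L\cap b^\perp$. By interlacing again, this determinant is at least $g_1\cdots g_r$. □

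**LEMMA 3.4.** *If $\varepsilon>\overline V_k$, the procedure stops after at most $k$ experiments, with $\|M\hat x-b\|\le\varepsilon$.*

*Proof.* Suppose it does not stop at stages $0,\dots,k$. Then $k\le m-1$. With $\omega_j=(\gamma_{j-1}-1)/\gamma_j$, Lemma 3.3 applied for $r=1,\dots,k$ gives

$$\gamma_0=1+\omega_1+\omega_1\omega_2+\cdots+\omega_1\cdots\omega_k\gamma_k\ge\Gamma_k\ge\bar\gamma .$$

This contradicts (3.5). The residual bound follows from Sec. 2.1. □

### 3.3. Finding the Worst-Case Outputs

To obtain a lower bound, we answer the experiments so that some short vector $w$ with $b^Tw=1$ stays orthogonal to all the outputs. We keep an affine space of candidates for $w$ and give up one dimension per experiment.

The first lemma turns such candidates into admissible matrices. Here $\Pi_X$ is the orthogonal projector onto a subspace $X$.

**LEMMA 3.5.** *Let $E$ be a contraction with $w^T(A+E)x=0$ for all $w$ in a subspace $W$ and all $x$ in a subspace $X$.*

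(a) *Suppose $X\subset X'$ and $\|\Pi_{X'}A^Tw\|\le\|w\|$ on $W$. Then some contraction $E'$ agrees with $E$ on $X$ and satisfies $w^T(A+E')x=0$ for all $w\in W$, $x\in X'$.*

(b) *Suppose $\dim X<m$, $w\in W$, $b^Tw=1$, and $\|w\|\le\|A^Tw\|$. Then, for every $\hat x$, some contraction $E'$ agrees with $E$ on $X$ and satisfies $\|(A+E')\hat x-b\|\ge1/\|A^Tw\|$.*

*Proof.* (a) Split $X'$ as $X\oplus(X'\cap X^\perp)$, and $\mathbf R^m$ as $W\oplus W^\perp$. The requirements prescribe the first block column and the first block row of $E'$ on $X'$. These are compatible, and both are contractions. Apply Parrott's theorem, and set $E'=0$ on $X'^\perp$.

(b) Append a zero row to $A$, $E$, and $b$, and append the entry $(\|A^Tw\|^2-\|w\|^2)^{1/2}$ to $w$. Mark the enlarged objects by tildes. Part (a), with $X'=\mathbf R^n$ and the line through $\tilde w$, gives a contraction $\tilde E'$ that agrees with $\tilde E$ on $X$ and has $\tilde w^T(\tilde A+\tilde E')=0$. Its residual at $\hat x$ has norm at least $1/\|\tilde w\|=1/\|A^Tw\|$.

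Choose a unit vector $u\in\mathbf R^m$ orthogonal to $EX$. Multiply $\tilde E'$ on the left by a rotation of the plane $\mathrm{span}(u,e_{m+1})$. Choose the rotation so that the component of $\tilde E'\hat x$ in this plane becomes a multiple of $u$, with the sign of $u^T(A\hat x-b)$. This leaves $\tilde E'$ unchanged on $X$, does not decrease the residual norm, and makes the last entry of the residual zero. Now delete the last row. □

The choice of each output will reduce to the following fact about quadratics in one variable.

**LEMMA 3.6.** *Let $d,\mu>0$, $\Lambda'\ge1$, $\delta\ge0$, and $K>(1+\Lambda'/\mu)d$. Suppose that*

$$\psi(t):=(a_0+a_1t)^2-\delta\;\le\;\pi(t):=d+(t-t_0)^2/\mu\qquad\text{for all real }t .$$

*Then there is a real $t$ with*

$$\psi(t)\le t^2\qquad\text{and}\qquad t^2+\Lambda'\big(\pi(t)-t^2\big)<K .$$

*Proof.* Suppose first that $\psi(t)\ge t^2$ for all $t$. Then $a_1\ne0$, and evaluation at $-a_0/a_1$ gives $a_0=\delta=0$. The discriminant of the nonnegative quadratic $\pi(t)-t^2$ gives $\pi(0)\le d/\mu$. Hence $t=0$ has both properties.

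Otherwise $t^2-\psi(t)$ is positive somewhere. If no $t$ has both properties, the S-lemma provides $\nu\ge0$ such that, with $\theta=\Lambda'-1+\nu\ge0$,

$$K+\theta t^2\le\Lambda'\pi(t)+\nu\psi(t)\le(1+\theta)\pi(t)\qquad\text{for all }t. \tag{3.9}$$

Homogenize these quadratics to forms on $\mathbf R^2$. The form of $\pi$ is positive definite, with determinant $d/\mu$. The form of $\psi$ is nonpositive at some nonzero vector. By (3.9), the two eigenvalues of $\mathrm{diag}(K,\theta)$ relative to $\pi$ are therefore at most $\Lambda'$ and $1+\theta$, respectively. They are nonnegative, so

$$K\theta\le(1+\theta)\Lambda'd/\mu .$$

Setting $t=t_0$ in (3.9) also gives $K\le(1+\theta)d$. Adding the two inequalities yields $K\le(1+\Lambda'/\mu)d$, a contradiction. □

Assume now that $AA^T\succ0$. Let $\mathcal A$ be an $r$-dimensional affine subspace of $\{w:b^Tw=1\}$. Let $G$ be the compression of $AA^T$ to its direction space, with eigenvalues $\lambda_1\le\cdots\le\lambda_r$. Define

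$$\rho=\min_{w\in\mathcal A}\|w\|^2,\qquad \kappa=\min_{w\in\mathcal A}\|A^Tw\|^2,$$

$$\Lambda(\mathcal A)=\Gamma(\lambda_r,\dots,\lambda_1),\qquad f(\mathcal A)=\rho+\Lambda(\mathcal A)(\kappa-\rho).$$

**LEMMA 3.7.** *Let $AA^T\succ0$ and $\dim\mathcal A=k$. If $\varphi(\bar\gamma)>f(\mathcal A)$ for some $\bar\gamma>\Lambda(\mathcal A)$, then $f(\mathcal A)>0$ and $V_k\ge f(\mathcal A)^{-1/2}$.*

*Proof.* Fix $v$ with $f(\mathcal A)<v<\varphi(\bar\gamma)$, and fix a procedure, which we may assume performs exactly $k$ experiments. Let $X$ be the span of its inputs so far. We maintain an affine space, again called $\mathcal A$, and a contraction $E$, with these properties:

(i) $f(\mathcal A)<v$ and $\Lambda(\mathcal A)<\bar\gamma$.

(ii) $\|\Pi_XA^Tw\|^2$ is constant on $\mathcal A$, and the constant is at most $\rho$.

(iii) $A+E$ reproduces all the outputs given so far, and these are orthogonal to $\mathcal A$.

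They hold initially with $E=0$.

Property (i) implies that $d:=\kappa-\rho$ is positive. Indeed, evaluating (3.1) at the point where $\kappa$ is attained gives

$$\rho+\Lambda d<v<\varphi(\bar\gamma)\le\bar\gamma\kappa-(\bar\gamma-1)\rho=\rho+\bar\gamma d .$$

In particular, $f(\mathcal A)>0$.

A new input enlarges $X$ to $X'$, and

$$\|\Pi_{X'}A^Tw\|^2=\|\Pi_XA^Tw\|^2+(x^TA^Tw)^2,$$

where $x$ is a unit vector or zero. Choose a unit vector $u$ in the direction space of $\mathcal A$ such that, on $\mathcal A$, the function $x^TA^Tw$ depends only on $t=u^Tw$. Let $\mathcal A_t$ be the slice $u^Tw=t$, and put $\mu=u^TG^{-1}u$. Then, for some $t_0$,

$$\min_{\mathcal A_t}\|w\|^2=\rho+t^2,\qquad \min_{\mathcal A_t}\|A^Tw\|^2=\rho+\pi(t),\qquad \pi(t)=d+(t-t_0)^2/\mu .$$

By (ii), $\|\Pi_{X'}A^Tw\|^2$ has a constant value $\rho+\psi(t)$ on $\mathcal A_t$, where $\psi$ has the form in Lemma 3.6. Also $\psi\le\pi$, because $\|\Pi_{X'}A^Tw\|\le\|A^Tw\|$.

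All the slices have the same compression $G'$. Its determinant is $\mu\det G$, and its eigenvalues satisfy $\lambda_i\le\lambda_i'\le\lambda_{i+1}$. Hence $\Lambda':=\Lambda(\mathcal A_t)\le\Lambda$, and

$$\frac{\Lambda'}{\mu}=\det G\sum_{i=0}^{r-1}\frac1{\lambda_1'\cdots\lambda_i'}\le\det G\sum_{i=0}^{r-1}\frac1{\lambda_1\cdots\lambda_i}=\Lambda-1 .$$

It follows that $K:=v-\rho>\Lambda d\ge(1+\Lambda'/\mu)d$.

Take $t$ from Lemma 3.6. Its two conclusions are precisely (ii) and $f(\mathcal A_t)<v$ for the slice $\mathcal A_t$. By (ii), homogeneity, and continuity, $\|\Pi_{X'}A^Tw\|\le\|w\|$ on the linear span of $\mathcal A_t$. Lemma 3.5(a) now supplies a contraction $E'$. We answer the experiment with $A+E'$, which restores (iii).

After $k$ experiments, $\mathcal A$ is a single point $w$. For it, $\|A^Tw\|^2=f(\mathcal A)<v$, and $\|w\|<\|A^Tw\|$ because $d>0$. Also $\dim X\le k<m$. By Lemma 3.5(b), some admissible matrix reproduces all the outputs and leaves a residual larger than $v^{-1/2}$ at the returned estimate. Finally, let $v$ decrease to the initial value of $f$. □

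### 3.4. Statement of the Solution

Recall $\Phi$ from (3.3) and $\overline V_k$ from (3.4). When $\sigma>0$, let $\tau_1=\|A^\dagger b\|/\|(AA^T)^{-1}b\|$, which is the threshold of [2].

**THEOREM 3.8.** *Let $A\in\mathbf R^{m\times n}$, $b\ne0$, $\eta>0$, and $k\ge0$. Then*

$$\Phi\big(\Gamma(g_{k+1},g_k,\dots,g_2)\big)\;\le\;V_k\;\le\;\Phi\big(\Gamma(g_1,g_2,\dots,g_k)\big)=\overline V_k. \tag{3.10}$$

*The procedure of Sec. 3.2 meets every tolerance $\varepsilon>\overline V_k$ with at most $k$ experiments. Moreover:*

1. *If $\sigma=0$, or if $\sigma>0$ and $\eta\ge\tau_1$, then $V_k=V_0$ for all $k$. If $\sigma>0$ and $\eta<\tau_1$, then $V_1<V_0$.*

2. *If $g_1=g_{k+1}<\infty$, then*
$$V_k=\Phi(1+g_1+\cdots+g_1^k).$$
*This holds, with $g_1=\sigma^2/\eta^2$, whenever $\sigma^2$ is an eigenvalue of $AA^T$ of multiplicity at least $k+2$.*

3. *If $\eta<\sigma$, $q=\eta/\sigma$, and $k\le m-1$, then*
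$$\sqrt{1-q^2}\;\eta\|A^\dagger b\|\prod_{i=1}^k\frac{\eta}{s_i}\;\le\;V_k\;\le\;\overline V_k\;\le\;\frac{\eta\|A^\dagger b\|}{\sqrt{1-q^2}}\prod_{i=1}^k\frac{\eta}{s_i}.$$

4. *For all data, $\overline V_{2k}\le V_k$. If $\eta\le2\sigma/3$, then $\overline V_{k+1}\le V_k$.*

*Proof.* The upper bound in (3.10) is Lemma 3.4.

For the lower bound, let $\Gamma=\Gamma(g_{k+1},\dots,g_2)$. If $\Phi(\Gamma)=\Phi(\infty)$, use Lemma 3.1. Otherwise $\Gamma$ is finite, so $k=0$ or $k\le m-2$. Take $w_0$ and $\bar\gamma$ from Lemma 3.2.

Let $U$ be spanned by eigenvectors for the $k$ smallest eigenvalues of the compression of $AA^T$ to $\{b,w_0\}^\perp$. By interlacing, these eigenvalues are at most $g_2,\dots,g_{k+1}$, so $\mathcal A=w_0+U$ has $\Lambda(\mathcal A)\le\Gamma$. Since $U$ is orthogonal to both $w_0$ and $AA^Tw_0$, both $\rho$ and $\kappa$ are attained at $w_0$. Thus

$$f(\mathcal A)=\|w_0\|^2+\Lambda(\mathcal A)H(w_0)\le\varphi(\Gamma)<\varphi(\bar\gamma).$$

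Lemma 3.7 gives $V_k\ge\varphi(\Gamma)^{-1/2}\ge\Phi(\Gamma)$.

*Part 1.* By (3.10), $V_0=\Phi(1)$. If $\sigma=0$, then (3.2) shows that $\varphi\le0$ beyond $\gamma=1$, so $\Phi(\infty)=\Phi(1)$.

If $\sigma>0$, then $\varphi'(1)$ has the sign of $\mathcal G(0)=(\tau_1^2-\eta^2)\|(AA^T)^{-1}b\|^2$. By concavity, $\Phi(\infty)=\Phi(1)$ when $\eta\ge\tau_1$. When $\eta<\tau_1$, we have $\Phi(\Gamma)<\Phi(1)$ for every $\Gamma>1$, and in particular for $\Gamma_1$.

*Part 2.* The two sides of (3.10) coincide. The last assertion follows from interlacing.

*Part 3.* Put $\beta=\|A^\dagger b\|^{-2}=\min_{b^Tw=1}\|A^Tw\|^2$. Since $H\succeq(1-q^2)AA^T$,

$$\varphi(\gamma)\ge(1-q^2)\beta\gamma. \tag{3.11}$$

Together with $\Gamma_k\ge g_1\cdots g_k$, this gives the upper bound.

For the lower bound, let $\mathcal A$ pass through the point where $\beta$ is attained, with directions given by eigenvectors for $g_1,\dots,g_k$ in $b^\perp$. Since $g_i\ge q^{-2}$,

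$$f(\mathcal A)\le\beta\,\Gamma(g_k,\dots,g_1)\le\frac{\beta\,g_1\cdots g_k}{1-q^2}.$$

Lemma 3.7 applies because $\varphi(\gamma)\to\infty$ by (3.11).

*Part 4.* We first show that

$$\overline V_l\le\Phi\big(\Gamma(g_i,\dots,g_l)\big)\qquad(1\le i\le l+1). \tag{3.12}$$

This is immediate if $l\ge m$. Otherwise let $z_i=\Gamma(g_i,\dots,g_l)$, so that $z_i=1+g_iz_{i+1}$.

If $(1-g_1)z_i\le1$ for all $i$, then $z_i-z_{i+1}=1-(1-g_i)z_{i+1}\ge0$, and (3.12) follows. If not, then $g_1<1$ and some $z_i\ge1/(1-g_1)$. The recursion carries this inequality down to $z_1$. For $\gamma>1/(1-g_1)$, the matrix $I+\gamma H$ is not positive semidefinite. Hence $\overline V_l=\Phi(\infty)$ by (3.2), and (3.12) holds again.

Now $\Gamma(g_{k+1},\dots,g_2)\le\Gamma(g_{k+1},\dots,g_{2k})$, term by term. So (3.10) and (3.12) give $\overline V_{2k}\le V_k$.

Finally, let $q\le2/3$. If $k+1\ge m$, then $\overline V_{k+1}=\Phi(\infty)\le V_k$. Otherwise $\Gamma_{k+1}\ge(1+q^{-2})g_1\cdots g_k$. By (3.11) and Part 3, it suffices that $(1-q^4)(1-q^2)\ge q^2$. The left side decreases in $q$, and at $q=2/3$ the two sides are $325/729$ and $324/729$. □

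*Remark.* The theorem gives a meaning to a negative root of the secular equation. Suppose $\mathcal G(\hat\alpha)=0$ with $-\min(\sigma^2,\eta^2)<\hat\alpha<0$. By concavity of $\varphi$, we have $\Phi(\infty)^2=\mathcal F(\hat\alpha)$. As soon as $\Gamma_k\ge\eta^2/(\eta^2+\hat\alpha)$, it follows that $V_k=\Phi(\infty)$. From then on, even complete knowledge of $M$ would not improve the worst-case residual.

*Example.* Let $A=\mathrm{diag}(2,s,\dots,s)$ with $s>0$, and let $b=e_1$ and $\eta=1$. For $k\le m-2$, Part 2 gives

$$V_k=\big(1+3(1+s^2+\cdots+s^{2k})\big)^{-1/2}.$$

In large dimension this decays geometrically if $s>1$, equals $(3k+4)^{-1/2}$ if $s=1$, and levels off at a positive value if $s<1$.

## 4. Experiments with the Transpose

A physical system can usually be run in one direction only, but in computation products with $M^T$ may also be available. Let $\widetilde V_k$ be defined as in (2.1), with each of the $k$ experiments allowed to return either $Mx$ or $M^Tz$. The next proof uses the classical device of placing new directions orthogonally to all earlier queries [4, 10].

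**THEOREM 4.1.** *If $m\ge2k+3$, then*

$$\overline V_{2k+1}\le\Phi\big(\Gamma(g_{k+2},\dots,g_{2k+1})\big)\le\widetilde V_k\le V_k .$$

*If in addition $g_1=g_{2k+1}$, then $\widetilde V_k=V_k=\overline V_k$.*

*Proof.* The first inequality is (3.12), and the last is clear. The final assertion follows from the displayed bounds and (3.10).

For the middle inequality, put $\Gamma=\Gamma(g_{k+2},\dots,g_{2k+1})$. By Lemma 3.1 we may assume $\Phi(\Gamma)>\Phi(\infty)$. Take $w_0$ from Lemma 3.2, and set

$$t_j=\sqrt{g_{k+j+1}},\qquad c_1=\sqrt{H(w_0)},\qquad c_{j+1}=t_jc_j .$$

Let $a_j=Ax_j$ if experiment $j$ asks for $Mx_j$, and $a_j=z_j$ if it asks for $M^Tz_j$. On receiving this request, choose a unit vector $u_j$ that minimizes $\|A^Tu\|$ on

$$\{b,\,w_0,\,u_1,\dots,u_{j-1},\,a_1,\dots,a_j\}^\perp .$$

This subspace has codimension at most $2j$ in $b^\perp$, so $\|A^Tu_j\|^2\le g_{2j+1}\le t_j^2$. Each $u_j$ is an eigenvector of the compression of $AA^T$ to a subspace containing all later $u_i$. Also $AA^Tw_0\in\mathrm{span}(b,w_0)$. Hence $A^Tw_0,A^Tu_1,\dots,A^Tu_k$ are mutually orthogonal.

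After the last experiment, choose a unit vector $u_{k+1}$ orthogonal to $b$, $w_0$, and all $u_j,a_j$ with $j\le k$. This is possible because $m\ge2k+3$. With $\hat w=w_0+c_1u_1$, put

$$E=-\frac{\hat w\,w_0^TA}{\|\hat w\|^2}-\sum_{j=1}^k\frac{u_{j+1}u_j^TA}{t_j}.$$

Since $\|\hat w\|=\|A^Tw_0\|$, the orthogonality relations give $\|E\|\le1$.

The output of experiment $j$ involves only $u_1,\dots,u_j$, so it can be returned when it is requested. No output involves $u_{k+1}$. We may therefore choose the sign of $u_{k+1}$ after seeing $\hat x$, so that $u_{k+1}^TA\hat x\le0$.

The vector $w=w_0+\sum_{j=1}^{k+1}c_ju_j$ satisfies

$$b^Tw=1,\qquad w^T(A+E)=c_{k+1}u_{k+1}^TA,\qquad \|w\|^2=\|w_0\|^2+\Gamma H(w_0)=\varphi(\Gamma).$$

Thus $w^T(b-M\hat x)\ge1$, and $\|M\hat x-b\|\ge\varphi(\Gamma)^{-1/2}\ge\Phi(\Gamma)$. □

## 5. Conclusion

The secular function of the min-max estimation problem also measures the value of experiments on the true system. Without experiments, the regularization parameter is confined to nonnegative values. With $k$ of them, it can be lowered toward $\eta^2/\Gamma_k-\eta^2$, as long as it stays above $-\sigma^2$. This description is exact when the smallest eigenvalue of $AA^T$ is sufficiently repeated. It is correct to within one experiment when $\eta\le2\sigma/3$, and to within a factor of two in the number of experiments in general.

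The following questions are left open.

1. We have not determined $V_k$ exactly for every spectrum. We also do not know whether the procedure is within a bounded number of experiments of the optimum for all data.
2. The outputs were assumed exact. Noisy experiments, and the behavior of the procedure in finite precision, require a separate analysis.
3. The lower bounds concern guarantees that hold with certainty. We have not studied randomized procedures that are allowed a small probability of failure.
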